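# The Complexity of Optimal Scoring Rule Design under Polyhedral Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the complexity of designing a bounded proper scoring rule that maximizes an agent's worst-case gain from acquiring a signal, when the principal knows only a polytope containing the joint distribution of state and signal. Chen and Yu [6] introduced this max-min problem. They solved it for finite collections of distributions and, when the prior is unknown, gave a fully polynomial-time approximation scheme (FPTAS) for two one-parameter families on a binary state.

We give an additive approximation scheme for every polytope and any number of states. With $k$ signals and input length $n$, it finds and evaluates an $\epsilon$-optimal rule in time $k^{O(1/\epsilon)}n^{O(1)}$. Under Gap-ETH, the optimal gain cannot be estimated within $\epsilon$ in time $f(\epsilon)n^{o(1/\epsilon)}$. Estimating it to inverse-polynomial accuracy is PSPACE-complete, even when there are four signals and only the prior is unknown. At that accuracy, near-optimal rules cannot always be described by polynomial-size circuits, unless $\mathrm{PSPACE}=\Sigma_3^p$. All results hold for both ex-post and ex-ante bounded rules.

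## 1 Introduction

A proper scoring rule makes a forecaster report honestly, but it need not make him study the question. Hartline, Li, Shan and Wu [11] proposed choosing the bounded proper rule that maximizes his gain from acquiring a signal. Their principal knows the *information structure*: the agent's prior, and the experiment that generates his signal from the state. Chen and Yu [6] let her know only a collection of possible structures and maximize the worst-case gain.

Such knowledge often takes the form of linear constraints. A hospital paying for diagnoses may know the error rates of a test exactly and have only bounds on the prevalence of a hundred diseases. A platform may know the joint distribution of labels and observations up to a total variation error. These collections are infinite and high-dimensional. The scheme in [6] replaces the collection by a fine net, whose size is in general exponential in the number of states. Its authors also point out that a general algorithm says little if it presupposes a small net or a best-response oracle.

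We need neither assumption. For polytopes of joint distributions, the complexity depends on what the principal knows.

1. **She knows the prior but not the experiment.** An exactly optimal rule can be found in polynomial time (Proposition 3.1). This case is easy and serves as a comparison.
2. **She knows neither.** There is an additive approximation scheme whose running time is polynomial in the number of states (Theorem 3.3). Under Gap-ETH, the order $1/\epsilon$ of its exponent is optimal for estimating the value (Theorem 3.4).
3. **She knows the experiment but not the prior.** The same scheme applies, but estimating the value to inverse-polynomial accuracy is PSPACE-complete, already with four signals (Theorem 3.5). Unless $\mathrm{PSPACE}=\Sigma_3^p$, rules of that accuracy do not always have small circuits (Corollary 3.6).

The third result is unexpected because the problem is static. There is one agent, he sees one signal, and the uncertainty set is convex.

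**Organization and technical contributions.** Section 2 restates the problem in terms of losses. Section 3.2 shows that the static problem hides a dynamic one. The posterior of one possible agent can be the prior of another, so a single budget must pay for a whole cascade of successive signals. Convexity lets us optimize over cascades of depth $N$ by one linear program. Averaging dual solutions over the depths gives a rule within $1/N$ of optimal, whatever the number of states.

The lower bounds use cascades to compute. In Section 3.3 a long cascade is a large independent set. In Section 3.4 repeated draws from one fixed experiment serve as the coins of an interactive proof, and the beliefs record the prover's messages.

**Related work.** The closest work is [6]. For many states it gives an optimal ex-ante bounded rule for a single structure and a linear program for finite collections. For a known structure, [11] gives a polynomial-time algorithm, and Papireddygari and Waggoner [16] minimize the expected payment. Hartline, Shan, Li and Wu [12] prove NP-hardness when the agent chooses effort across many tasks, and Dütting, Roughgarden and Talgam-Cohen [8] study contracts with succinctly described outcomes. Here effort is binary and the states are listed explicitly.

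Several tools are borrowed. Building a concave function from an extremal problem for martingales is the method of Burkholder [4] and Pisier [17], and is akin to concavification [2]. Potentials for sequentially acquired information appear in Morris and Strack [14] and Bloedel and Zhong [3]. PSPACE-hardness is familiar for explicitly sequential problems [9, 15], and interactive proofs with little memory are surveyed in [7]. Our reductions use Shen's version [19] of the proof that $\mathrm{IP}=\mathrm{PSPACE}$ [13, 18], a small-bias space from [1], and the clique lower bound of [5].

## 2 Model and Preliminaries

### 2.1 Scoring Rules for a Polytope of Information Structures

The state lies in $\Omega=[d]$ and the signal in $\mathcal S=[k]$, where $k\ge2$. We write $|\cdot|$ for the $\ell_1$ norm and $(\cdot)_+$ for the coordinatewise positive part.

A scoring rule $PS:\Omega\times\Delta(\Omega)\to\mathbb R$ is *proper* if an agent with belief $x$ maximizes his expected score by reporting $x$. We use the two budgets of [6], normalized to one. The rule is *ex-post bounded* if every score lies in $[0,1]$. It is *ex-ante bounded* if every truthful expected score lies in $[0,1]$.

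An *information structure* is a distribution $P$ on $\Omega\times\mathcal S$. The vector $P_s=P(\cdot,s)$ is the unnormalized posterior after signal $s$, and $P_\circ=\sum_sP_s$ is the prior. The *information gain* is the expected truthful score with the signal minus the expected truthful score without it.

The principal knows a nonempty polytope $\mathcal P$ of information structures. It is given by rational linear inequalities, possibly with auxiliary variables, of total length $n$. Its cone $\{aP:a\ge0,\ P\in\mathcal P\}$ is described by the homogenized inequalities.

**Example 2.1.** The following collections are polytopes.

- A known experiment $\sigma$ and a polytope of priors $\pi$, with $P(\omega,s)=\pi(\omega)\sigma(s|\omega)$. This is the many-state form of the homogeneous-experiment collection of [6].
- A polytope of priors together with interval bounds on each $\sigma(s|\omega)$.
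- A total variation ball around an estimated joint distribution.

### 2.2 Representation by Losses

The *loss vector* of a report $x$ is $\ell(x)=(1-PS(\omega,x))_{\omega\in\Omega}$. The *risk* of a proper rule is
$$u(\mu)=\min_x\ \ell(x)\cdot\mu,\qquad \mu\in\mathbb R_+^d .$$
It is concave and positively homogeneous. Conversely, any menu of loss vectors on which these minima are attained defines a proper rule, by assigning each report a minimizer. This is the usual Savage representation [10]. The information gain is
$$J_P(u)=u(P_\circ)-\sum_su(P_s).$$

For $L\in[1,\infty]$, call a proper rule *$L$-bounded* if $0\le u(\mu)\le|\mu|$ for all $\mu$ and every loss is at most $L$. Losses are then nonnegative, since $\ell(x)_\omega\ge u(e_\omega)$. Thus $L=1$ is the ex-post budget and $L=\infty$ is the ex-ante budget.

Put $\chi_L(\nu,\mu)=L\,|(\nu-\mu)_+|$, with $\infty\cdot0=0$. Using at $\nu$ the report that is optimal at $\mu$ shows that
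$$u(\nu)\le u(\mu)+\chi_L(\nu,\mu).\tag{1}$$
In particular, $u$ is monotone.

**Problem 1.** Given $\mathcal P$ and $L\in\{1,\infty\}$, find an $L$-bounded rule whose worst-case gain attains or approximates
$$\mathrm{OPT}_L=\sup_u\ \inf_{P\in\mathcal P}J_P(u).$$

A rule is *$\epsilon$-optimal* if its worst-case gain is at least $\mathrm{OPT}_L-\epsilon$. Finite unions of polytopes reduce to Problem 1.

**Lemma 2.2.** For polytopes $\mathcal P_1,\dots,\mathcal P_m$ with $k$ signals, there is a polytope of polynomial size with $km$ signals on which every proper rule has the same worst-case gain as on $\bigcup_i\mathcal P_i$.

*Proof.* Take all $Q$ of the form $Q_{(i,s)}=\theta_iP^i_s$, with $\theta\in\Delta([m])$ and $P^i\in\mathcal P_i$. This says that $|Q|=1$ and that block $i$ lies in the cone of $\mathcal P_i$. Concavity gives $J_Q(u)\ge\sum_i\theta_iJ_{P^i}(u)$, with equality when $\theta$ is a unit vector. ∎

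## 3 Main Results

Unless stated otherwise, $L\in\{1,\infty\}$. We prove the algorithmic results here. The lower bounds are outlined here and proved in the appendix.

### 3.1 Polytopes with a Known Prior

**Proposition 3.1 (known prior).** If all structures in $\mathcal P$ have the same prior $\pi$, an optimal rule can be found and evaluated in polynomial time.

*Proof.* For $\theta\in[0,1]$, let $u_\theta$ be the risk of the menu
$$\Lambda_\theta=\{\ell\in\mathbb R^d:\ 0\le\ell_\omega\le L,\ \ \ell\cdot\pi\ge\theta\}.$$
The menu contains $\theta\mathbf 1$, so its rule is $L$-bounded and $u_\theta(\pi)=\theta$.

An $L$-bounded rule with $u(\pi)=\theta$ has all its loss vectors in $\Lambda_\theta$. Hence $u\ge u_\theta$, and $J_P(u)\le J_P(u_\theta)$ on $\mathcal P$. By the minimax theorem,
$$\mathrm{OPT}_L=\max_{\theta\in[0,1]}\ \max_{\ell_1,\dots,\ell_k\in\Lambda_\theta}\Big(\theta-\max_{P\in\mathcal P}\sum_s\ell_s\cdot P_s\Big).$$
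Dualizing the innermost maximum gives a linear program of polynomial size. ∎

### 3.2 An Approximation Scheme for All Polytopes

A *cascade of depth $N$* assigns an element $P^h$ of the cone of $\mathcal P$ to every word $h$ over $\mathcal S$ with fewer than $N$ letters. Its length and cost are
$$\mathrm{len}=\sum_h|P^h|,\qquad \mathrm{cost}=|P^\varnothing|+\sum_{hs}\chi_L\big(P^{hs}_\circ,\,P^h_s\big),$$
where the last sum runs over the non-root nodes.

Think of $P^h$ as a population of agents who have seen the signals $h$. After each signal, nature changes the population in a state-dependent way so that its belief is again a prior allowed by $\mathcal P$. Removing agents is free, and adding them costs $L$ per unit. The length counts the signals that the principal must pay for.

Let $V_{L,N}$ be the minimum of $\mathrm{cost}/\mathrm{len}$ over nonzero cascades of depth $N$. After normalizing $\mathrm{len}=1$, this is a linear program with $O(k^N)$ copies of the constraints of $\mathcal P$. A cascade supported on its root shows that $V_{L,N}\le1$.

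**Theorem 3.2 (cascades).** For every $L\in[1,\infty]$ and $N\ge1$,
$$V_{L,N}-\frac1N\ \le\ \mathrm{OPT}_L\ \le\ V_{L,N}.$$

*Proof.* Suppose that $u$ has gain at least $c$ on $\mathcal P$. Sum the gains over a cascade and drop the nonnegative posterior risks at the last level. By homogeneity and (1),
$$c\cdot\mathrm{len}\le\sum_hJ_{P^h}(u)\le u(P^\varnothing_\circ)+\sum_{hs}\big(u(P^{hs}_\circ)-u(P^h_s)\big)\le\mathrm{cost}.$$
This proves the upper bound.

For the lower bound, let $c=V_{L,N}$ and $u_0=0$. For $1\le i\le N$ and $\mu\in\mathbb R^d_+$, define
$$u_i(\mu)=\max_{\text{cascades of depth }i}\Big[c\cdot\mathrm{len}-\mathrm{cost}+|P^\varnothing|-\chi_L(P^\varnothing_\circ,\mu)\Big].\tag{2}$$

*Each $u_i$ is bounded.* The zero cascade gives $u_i\ge0$. Any cascade of depth $i$ can be padded with zeros to depth $N$, so it satisfies $c\cdot\mathrm{len}\le\mathrm{cost}$. Since $L\ge1$, the bracket is at most $|P^\varnothing_\circ|-|(P^\varnothing_\circ-\mu)_+|\le|\mu|$.

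*Each $u_i$ is the risk of an $L$-bounded rule.* Write (2) as a linear program. The vector $\mu$ appears only in the constraints $P^\varnothing_\circ-y\le\mu$, where $y\ge0$ has objective coefficients $-L$ and is absent when $L=\infty$. All other constraints are homogeneous. The program is feasible and bounded, so duality gives
$$u_i(\mu)=\min_{\ell\in\Lambda_i}\ell\cdot\mu .$$
Here $\Lambda_i$ is the projection of the dual feasible set onto the multipliers of those $d$ constraints. It does not depend on $\mu$, and its vectors satisfy $0\le\ell_\omega\le L$.

*Their average has large gain.* Given $P\in\mathcal P$, put $P$ at the root and attach below each signal $s$ an optimal cascade for $u_{i-1}(P_s)$. This shows that
$$u_i(P_\circ)\ge c+\sum_su_{i-1}(P_s).$$
The average of the $N$ rules is $L$-bounded and has risk $\bar u=\frac1N\sum_{i=1}^Nu_i$. Averaging the last inequality over $i$ gives
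$$J_P(\bar u)\ge c-\frac1N\sum_su_N(P_s)\ge c-\frac1N .\qquad∎$$

**Theorem 3.3 (approximation scheme).** Given $\mathcal P$ and $\epsilon\in(0,1)$, in time $k^{O(1/\epsilon)}n^{O(1)}$ one can compute $\mathrm{OPT}_L$ within $\epsilon$, together with a description of an $\epsilon$-optimal rule. The rule is exactly proper and exactly $L$-bounded. The scores of a rational report can be computed in the same time, up to a factor polynomial in the length of the report.

*Proof.* Take $N=\lceil1/\epsilon\rceil$ and compute $V_{L,N}$. Given a report $x$, solve the duals of the $N$ programs (2) at $\mu=x$ with a fixed deterministic algorithm. This yields minimizers $\ell_i\in\Lambda_i$. Pay $1-\frac1N\sum_i(\ell_i)_\omega$ in state $\omega$. By the proof of Theorem 3.2, the worst-case gain is at least $V_{L,N}-1/N\ge\mathrm{OPT}_L-\epsilon$. ∎

For a fixed number of signals, the running time is $2^{O(1/\epsilon)}n^{O(1)}$. The algorithm never searches for the structure that is worst for a given rule.

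### 3.3 Optimality of the Exponent

The Gap Exponential Time Hypothesis (Gap-ETH) concerns 3-CNF formulas with $v$ variables and $O(v)$ clauses. It asserts that, for some $\delta>0$, satisfiable formulas cannot be distinguished in time $O(2^{\delta v})$ from those in which every assignment violates a $\delta$ fraction of the clauses.

**Theorem 3.4.** Assume Gap-ETH, and let the number of signals be part of the input. No algorithm estimates $\mathrm{OPT}_L$ within $\epsilon$ in time $f(\epsilon)n^{o(1/\epsilon)}$, for any function $f$. No polynomial-time algorithm approximates it within a constant factor.

The reduction associates a binary question with each vertex of a graph. The agent may be able to answer one question, but only if he is initially uncertain about it and about its neighbors. Cascades follow independent sets, and a good rule lets the agent bet on any independent set. The proof is in Appendix A.

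### 3.4 Polytopes with a Known Experiment

In the *gap problem* we are given $\mathcal P$, a rational $a$, and an integer $1/\epsilon$ in unary. We must decide whether $\mathrm{OPT}_L\le a$ or $\mathrm{OPT}_L\ge a+\epsilon$, under the promise that one of these holds.

**Theorem 3.5 (known experiment).** The gap problem is in PSPACE. It is PSPACE-hard even when $\mathcal P$ consists of one known experiment with four signals and a polytope of priors.

Hence the FPTAS of [6] for a known experiment, which also returns the value, does not extend to polytopes of priors on many states unless $\mathrm P=\mathrm{PSPACE}$.

The reduction makes a cheap cascade play the prover in an interactive proof. Two signals are the verifier's coin. Each possible move of the prover has its own state, and the move is made by removing the mass of that state. Restoring mass is costly, so the prover is committed to his moves.

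The difficulty is that the experiment never changes and the set of priors is convex. Nature could therefore skip rounds, blend them, or start in the middle. A few extra states prevent this. Two counters force each coin to be recorded, and a clock with convex growth forces the rounds to occur in order. A reset signal (ex post) or a decaying state (ex ante) forces the proof to start at the beginning. Appendix B proves hardness, and Appendix C proves membership.

The obstacle is not only in finding a good rule. A *circuit menu* is a Boolean circuit that maps bit strings to rational loss vectors, among which the agent chooses. Circuit menus include explicit piecewise linear rules and rules computed by circuits from finite-precision reports.

**Corollary 3.6.** Suppose that every instance with a known four-signal experiment has, for every $\epsilon$, an $\epsilon$-optimal $L$-bounded rule given by a circuit menu of size $\mathrm{poly}(n,1/\epsilon)$. Then $\mathrm{PSPACE}=\Sigma_3^p$.

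## 4 Conclusion

When the principal's knowledge is a polytope, a large state space does not prevent her from computing a rule of any fixed accuracy. High accuracy is what is hard, and an unknown prior alone is enough to make it so.

Our scheme does not cover curved collections, such as the many-state analogue of the $\rho$-correlated family of [6]. Our hard sets of priors are specially constructed, and simple sets such as boxes may admit an FPTAS. We also leave open whether a known experiment with many signals allows time $f(\epsilon)n^{O(1)}$.

## A Proof of Theorem 3.4

Let $\alpha$ denote the independence number. We use the following theorem of [5], stated there for cliques. Under Gap-ETH there are $\delta,r_0>0$ such that, for all integers $q\ge r\ge r_0$, no algorithm distinguishes $m$-vertex graphs with $\alpha\ge q$ from those with $\alpha<r$ in time $O_{q,r}(m^{\delta r})$.

**Construction.** Take a graph on $[m]$. Let $\beta=2^{-q-2}$, and let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge m/\beta$. Following [1], set
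$$\Omega=\mathbb F^2,\qquad f_v(y,y')=(-1)^{\mathrm{Tr}(y'y^v)}\quad(v\in[m]).$$
For nonempty $I\subseteq[m]$, the uniform mean of $\prod_{v\in I}f_v$ equals the fraction of $y\in\mathbb F$ with $\sum_{v\in I}y^v=0$. It therefore lies in $[0,\beta]$.

Let $\mathcal P_v$ consist of the structures whose signal is $f_v(\omega)$ and whose prior satisfies $|\mathbb Ef_w|\le1/4$ for all $w$ in the closed neighborhood $N[v]$. Combine these polytopes by Lemma 2.2. The instance has size $2^{O(q)}m^{O(1)}$.

**If $\alpha\ge q$, then $\mathrm{OPT}_L\le1/q$.** Let $v_1,\dots,v_q$ be independent. Let $\mathcal E$ be an event that fixes the values of $f_{v_1},\dots,f_{v_t}$, where $t<q$. Expanding its indicator into products shows that, under the uniform distribution,
$$\Pr[\mathcal E]\ge2^{-t}-\beta\ge7\beta,\qquad|\mathbb E[f_w1_{\mathcal E}]|\le\beta\quad\text{for }w\notin\{v_1,\dots,v_t\}.$$
The set $N[v_{t+1}]$ avoids $v_1,\dots,v_t$. So the uniform distribution conditioned on $\mathcal E$ is an allowed prior for $\mathcal P_{v_{t+1}}$. Revealing $f_{v_1},\dots,f_{v_q}$ in turn is then a cascade of length $q$ and cost $1$, and Theorem 3.2 applies.

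**Always, $\mathrm{OPT}_L\ge3/(8\alpha)$.** For every independent set $I$ and all signs $\xi\in\{\pm1\}^I$, offer the score
$$\frac58+\frac1{2\alpha}\sum_{w\in I}\Big(\xi_wf_w(\omega)-\frac14\Big)\in[0,1].$$
Under a prior from $\mathcal P_v$, the terms with $w\in N[v]$ have nonpositive mean, so some optimal choice avoids $N[v]$. After seeing the signal, the agent can add $v$ to that choice with the correct sign. This gains $3/(8\alpha)$.

With $q=4r$, an estimate within $\epsilon=1/(20r)$ separates the two cases. Time $f(\epsilon)n^{o(1/\epsilon)}$ would contradict the cited theorem for large $r$. With $q=Cr$, the two cases differ by a factor of at least $3C/8$. The exponent of $m$ in the instance size does not depend on $C$ or $r$, so the second claim follows as well. ∎

## B Proof of Hardness in Theorem 3.5

### B.1 Path Games

A *path game* is played on a directed multigraph with vertex layers $0,\dots,T$ and a single vertex $v_0$ in layer $0$. The edges from layer $t-1$ to layer $t$ form the set $E_t$. Each $e\in E_t$ has a sign $b(e)\in\{\pm1\}$ and a set of *guards* $(j,b)$, where $j<t$ and $b\in\{\pm1\}$.

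Given coins $s_1,s_2,\ldots\in\{\pm1\}$, an edge $e\in E_t$ is *open* if $b(e)=s_t$ and $s_j=b$ for each of its guards $(j,b)$. In round $t$ the fair coin $s_t$ is tossed, and the player must extend his path from $v_0$ by an open edge. He wins if he completes $T$ rounds.

**Lemma B.1.** A quantified Boolean formula can be converted in polynomial time into a path game. If the formula is true, the player can always win. If it is false, he wins with probability at most $1/2$.

*Proof.* We may assume that the formula is a prenex CNF with at most three literals per clause. We may also assume that each variable occurs at most five times. To arrange this, replace its occurrences by innermost existential copies, linked to it by a chain of equivalences.

We recall Shen's protocol [19]. The CNF is arithmetized as a product of clause polynomials. To this product one applies $m$ quantifier and linearization operators, where $m$ is polynomial in the size of the formula. All intermediate polynomials have degree at most five in each variable. We work over a field $\mathbb F$ of characteristic two with $10m\le|\mathbb F|<20m$.

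The verifier holds a claimed value $v$, initially $1$. In each of $m$ steps, the prover sends a univariate polynomial $q$ of degree at most five. The verifier checks an identity among $v$, $q(0)$, $q(1)$ and, for a linearization, the current value of one variable. She then assigns a fresh uniform $r\in\mathbb F$ to the variable of that step and sets $v=q(r)$. Finally, she checks that $v$ equals the product of the clause polynomials. The protocol has perfect completeness and soundness error at most $5m/|\mathbb F|\le1/2$.

In the game, each $r$ is a block of $\log_2|\mathbb F|$ coins, tossed during idle layers after $q$ is chosen. The block holding a variable's current value is known in advance. An edge can therefore read that value by guessing it, with guards enforcing the guess.

Vertices store $v$, the current $q$, and a partial product. The final product is computed with one layer per clause. We include only edges that pass the checks, each with both signs. A vertex or edge involves $O(1)$ field elements, so the graph has polynomial size. Winning plays correspond exactly to accepting runs. ∎

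We may assume that layer $T$ has one vertex, that $T$ exceeds any constant needed below, and that the number $M_0$ of edges is at least $T$. Append idle layers, each with one vertex and two unguarded edges of opposite signs, until there are $R=M_0^2$ edge layers. Let $E$ be the resulting edge set and $M=|E|$, so that $R\le M\le3M_0^2$. Set
$$p=\frac1{2T+2},\qquad\lambda=\frac1{1-p},\qquad\eta=M^{-10},\qquad\zeta=\eta^4 .$$
Note that $\lambda^{T+1}\le2$. All constants in $O(\cdot)$ are absolute.

### B.2 The Priors and the Experiment

Let $E_j^b$ be the set of edges in $E_j$ with sign $b$. For $x\in\mathbb R^E$ and a set $Y$ of edges, write $x(Y)=\sum_{e\in Y}x_e$. A *ledger* is a vector $x\in\mathbb R_+^E$ such that

- $x(\mathrm{out}(v_0))\le1$;
- $x(\mathrm{out}(v))\le x(\mathrm{in}(v))$ for all $v\ne v_0$;
- $x_e\le x(E_j^b)$ for each guard $(j,b)$ of $e$.

Every ledger satisfies $1\ge x(E_1)\ge x(E_2)\ge\cdots$. The indicator of an open path from $v_0$ is a ledger. Put
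$$B(x)=\sum_eb(e)x_e,\qquad w_j=p\lambda^{\min(j,T+1)}.$$
Then $1+\sum_{j\le t}w_j=\lambda^t$ for $t\le T+1$.

The signals are $+1,-1,\bot,\top$. The table lists the states, a weight $\phi(x)$ for each state other than the anchor, and the experiment. **The fuse is present only in the ex-ante instance.**

| State | Weight in $\phi(x)$ | Signal $s=\pm1$ | Signal $\bot$ | Signal $\top$ |
|---|---|---|---|---|
| anchor | | $(1-p)/2$ | $p$ | $0$ |
| clock | $g(x)=1+\sum_jw_j\,x(E_j)$ | $1/2$ | $0$ | $0$ |
| counter $b=\pm1$ | $C_b(x)=1+b\eta B(x)-2R\eta^2\lvert x\rvert$ | $(1-p)(1+b\eta s)/2$ | $0$ | $p$ |
| cell $e\in E$ | $\eta(1-x_e)$ | $(1-p)/2$ | $0$ | $p$ |
| fuse | $F(x)=\lambda^T-\sum_{j\le T}p\lambda^{T-j+1}x(E_j)$ | $(1-p)^2/2$ | $0$ | $1-(1-p)^2$ |

Let $z(x)=(1,\zeta\phi(x))$, with the anchor as first coordinate. The allowed priors are $z(x)/|z(x)|$, where $x$ ranges over ledgers. The vector $a\,z(x)$ is linear in $(a,ax)$, so these priors form a polytope of polynomial description length.

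For every ledger, $\phi(x)\ge0$ and $|\phi(x)|=O(M)$. Let $\phi_0=|\phi(0)|$, which is at most $6$. In the ex-post instance,
$$|\phi(x)|=\phi_0+\sum_j(w_j-4R\eta^2-\eta)\,x(E_j)\ \ge\ \phi_0+\tfrac p2|x|.\tag{3}$$
In the ex-ante instance, since $x(E_1)\ge|x|/R$,
$$1\le F(x)\le\lambda^T-p|x|/R.\tag{4}$$

Let $\kappa_s$ be the probability of signal $s$ at the anchor. For $s\in\{+1,-1,\bot\}$, the unnormalized posterior of $z(x)$ is
$$\kappa_s\big(1,\ \zeta A_s\phi(x)\big).$$
Here $A_\bot=0$. For $s=\pm1$, the matrix $A_s$ is diagonal, with entry $\lambda$ on the clock, $1+b\eta s$ on counter $b$, $1$ on the cells, and $1-p$ on the fuse.

### B.3 Ledgers and Strategies

Legal moves only remove mass.

**Lemma B.2.** Let $x$ indicate an open path with $t$ edges, and let $x'$ extend it by an open edge of sign $s$. In the ex-ante instance, assume that $t<T$. Then $\phi(x')\le A_s\phi(x)$.

*Proof.* The cells do not increase, and the fuse goes from $\lambda^{T-t}$ to $\lambda^{T-t-1}$. For the clock, $g(x)\ge\lambda^{\min(t,T)}$ gives $w_{t+1}\le p\lambda g(x)=(\lambda-1)g(x)$.

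For counter $b$ we need $b\eta s-2R\eta^2\le b\eta s\,C_b(x)$. This holds because $|C_b(x)-1|\le R\eta+2R^2\eta^2\le2R\eta$. ∎

Conversely, ledgers that start near zero and add almost no mass encode a good strategy.

**Lemma B.3.** For $0\le t\le T$, let $x_t$ be a ledger that depends only on the fair coins $s_1,\dots,s_t$. Put $D_t=|(\phi(x_t)-A_{s_t}\phi(x_{t-1}))_+|$. Suppose that, with probability at least $3/4$,
$$|x_0|+\sum_{t=1}^TD_t\le\eta^2.\tag{5}$$
Then the player can win with probability greater than $1/2$.

*Proof.* Fix coins satisfying (5). Let $\Delta_t=x_t-x_{t-1}$ and $\gamma=M^5\eta$.

*Step 1: each round writes almost one unit.* The cells give $|(-\Delta_t)_+|\le\eta$. Counter $b=-s_t$ gives $C_b(x_t)\le(1-\eta)C_b(x_{t-1})+\eta^2$. Rearranging,
$$s_tB(\Delta_t)\ge C_b(x_{t-1})-2R^2\eta-\eta\ge1-O(M^2\eta).\tag{6}$$
Hence $|x_t|-|x_{t-1}|\ge s_tB(\Delta_t)-2\eta\ge1-O(M^2\eta)$. Summing gives $|x_t|\ge t-O(M^3\eta)$.

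*Step 2: it writes in the correct layer.* Fix $1\le t\le T$ and let $y_j=x_t(E_j)-1[j\le t]$. Then $y_j\le0$ for $j\le t$, and $y_j\ge0$ for $j>t$. By Step 1, $\sum_jy_j\ge-O(M^3\eta)$.

Iterating $g(x_t)\le\lambda g(x_{t-1})+D_t$ gives $g(x_t)\le\lambda^t+O(\eta^2)$. This says that $\sum_jw_jy_j\le O(\eta^2)$.

Let $\theta=(w_t+w_{t+1})/2$, which is at most $1$. The $w_j$ are nondecreasing and $w_{t+1}-w_t\ge p^2$, so $(w_j-\theta)y_j\ge\frac{p^2}2|y_j|$ for every $j$. Summing over $j$ gives
$$\sum_j\big|x_t(E_j)-1[j\le t]\big|=O(\gamma).\tag{7}$$
This also holds for $t=0$, by (5). Apply (7) at $t$ and $t-1$, and recall that $|(-\Delta_t)_+|\le\eta$. We obtain
$$\sum_{e\notin E_t}|\Delta_t(e)|=O(\gamma),\qquad x_{t-1}(E_t)=O(\gamma).\tag{8}$$

*Step 3: it writes on open edges.* By (8),
$$s_tB(\Delta_t)=x_t(E_t^{s_t})-x_t(E_t^{-s_t})+O(\gamma).$$
Together with (6), this gives $x_t(E_t^{-s_t})=O(\gamma)$. By (8) again, $x_t(E_j^{-s_j})=O(M\gamma)$ for all $j\le t$.

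A closed edge $e\in E_t$ has either sign $-s_t$ or a guard $(j,-s_j)$. In both cases $x_t(e)=O(M\gamma)$. So the closed edges of $E_t$ have total $x_t$-mass $O(M^2\gamma)$.

*Step 4: the strategy.* In round $t$, at vertex $v$, the player picks $e\in\mathrm{out}(v)$ with probability $x_t(e)/x_t(\mathrm{out}(v))$. He stops if the denominator is zero. This uses only coins already tossed. For the analysis, let him continue even after picking a closed edge.

For the fixed coins, let $q(e)$ be the probability that he picks $e$, and let $\delta_t=\sum_{e\in E_t}|q(e)-x_t(e)|$. Then $\delta_1\le1-x_1(E_1)=O(\gamma)$. For $t>1$, sum over the vertices $v$ of layer $t-1$ and use the flow constraints:
$$\delta_t\le\sum_v\big|q(\mathrm{in}(v))-x_t(\mathrm{out}(v))\big|\le\delta_{t-1}+\sum_{e\in E_{t-1}}|\Delta_t(e)|+x_t(E_{t-1})-x_t(E_t).$$
By (7) and (8), it follows that $\delta_t=O(M\gamma)$.

By Step 3 and (7), in each round he picks an open edge with probability $1-O(M^2\gamma)$. For these coins he therefore loses with probability $O(M^3\gamma)=O(M^{-2})$. Overall he wins with probability at least $\frac34-O(M^{-2})>\frac12$. ∎

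In the next two subsections, we write the prior at node $h$ of a cascade as $a_hz(x_h)$. We set $a_h=0$ beyond the depth of the cascade, and $x_h=0$ whenever $a_h=0$. By Theorem 3.2, a lower bound on $\mathrm{cost}/\mathrm{len}$ that holds at all depths is a lower bound on $\mathrm{OPT}_L$.

### B.4 Ex-ante Setting

Let $\tau=\sum_{t\ge0}(1-p)^t\min(1,\lambda^{T-t})$. This is a rational number in $[1,1/p]$, computable in polynomial time.

**True formula.** For $h\in\{\pm1\}^t$, let $a_h=(2\lambda)^{-t}\min(1,\lambda^{T-t})$. Let $x_h$ indicate the first $\min(t,T)$ edges chosen by a winning strategy. All other nodes are zero.

No mass is ever added. Up to time $T$ this follows from Lemma B.2. Afterwards it holds because the diagonal entries of $A_{\pm1}$ are at least $1-p$. The cost is $1+\zeta\phi_0$, and $\sum_ha_h$ tends to $\tau$ as the depth grows. Hence
$$\mathrm{OPT}_\infty\le(1+6\zeta)/\tau.$$

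**False formula.** Take a nonzero cascade of finite cost. Its root is nonzero, so we may scale it to have $a_\varnothing=1$. Every allowed prior gives positive mass to both the clock and the anchor. The signal $\bot$ excludes the clock and $\top$ excludes the anchor, so all nodes after these signals vanish.

For fair coins $s_1,s_2,\ldots$, put $\alpha_t=(2\lambda)^ta_{s_1\cdots s_t}$ and $x_t=x_{s_1\cdots s_t}$. Then
$$\sum_ha_h=\sum_t(1-p)^t\,\mathbb E\alpha_t,\qquad\alpha_tz(x_t)\le\alpha_{t-1}\big(1,\zeta A_{s_t}\phi(x_{t-1})\big).$$
The anchor coordinate shows that $\alpha_t$ is nonincreasing. The fuse coordinate and (4) give
$$\alpha_t\le\alpha_tF(x_t)\le\lambda^{-t}\big(\lambda^T-p|x_0|/R\big).$$
Thus $\alpha_t\le\min(1,\lambda^{T-t})$ for all $t$, and $1-\alpha_T\ge p|x_0|/(2R)$.

Suppose that $\sum_ha_h>\tau-\eta^3$. The term $t=T$ gives $\mathbb E(1-\alpha_T)\le2\eta^3$. So $1-\alpha_T\le8\eta^3$ with probability at least $3/4$. On this event $|x_0|=O(M^2\eta^3)$, and for $t\le T$,
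$$D_t\le(1/\alpha_T-1)\,|A_{s_t}\phi(x_{t-1})|=O(M\eta^3).$$
Then (5) holds, and Lemma B.3 contradicts Lemma B.1.

Therefore $\mathrm{len}\le(\tau-\eta^3)(1+O(M\zeta))\le\tau-\eta^3/2$, while $\mathrm{cost}\ge1$. Hence
$$\mathrm{OPT}_\infty\ge1/(\tau-\eta^3/2).$$
The bounds in the two cases differ by $\Omega(\eta^3/M^2)$, which is inverse polynomial.

### B.5 Ex-post Setting

**True formula.** Let $u$ be the risk of a $1$-bounded rule with worst-case gain $c\ge0$. Let $x_0=0,x_1,\dots,x_R$ be the random ledgers of a winning strategy, continued through the idle layers. Let $o$ be the point mass on the anchor. Put
$$G_t=\mathbb E\,u(z(x_t))-u(o)\quad(t\le R),\qquad G_{R+1}=0.$$

The gain at the unnormalized prior $z(x_t)$ is at least $c|z(x_t)|\ge c$. We bound the posterior risks from below.

- The signal $\bot$ contributes $p\,u(o)$.
- The signal $\top$ contributes at least $0$.
- For $t<R$, the two coins contribute at least $(1-p)\,\mathbb E\,u(z(x_{t+1}))$ in expectation, by monotonicity and Lemma B.2. For $t=R$, they contribute at least $(1-p)\,u(o)$.

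Hence $G_t\ge c+(1-p)G_{t+1}$ for all $t\le R$. By (1), $G_0\le\zeta\phi_0$. Since $(1-p)^R\le e^{-M_0/4}$,
$$\mathrm{OPT}_1\le\frac{\zeta\phi_0p}{1-(1-p)^{R+1}}\le\zeta\big(\phi_0p+\eta^3/4\big).$$

**False formula.** Take any nonzero cascade and scale it so that $\sum_ha_h=1$. For every word $h$ and $s\in\{+1,-1,\bot\}$, put
$$\beta_{hs}=\min(a_{hs},\kappa_sa_h),\qquad D_{hs}=\big|(\phi(x_{hs})-A_s\phi(x_h))_+\big|.$$
Define
$$K=1-\sum_{h,s}\beta_{hs},\qquad W=\sum_h\beta_{h\bot}|x_{h\bot}|+\sum_h\sum_{s=\pm1}\beta_{hs}D_{hs}.$$

The number $K$ is the anchor mass that nodes do not inherit from their parents. So it is exactly the anchor's contribution to the cost. It also equals $\sum_{h,s}(\kappa_sa_h-\beta_{hs})$, a sum of nonnegative terms. In particular, $\sum_h\beta_{h\bot}\ge p-K$.

The other states contribute to the cost at node $hs$ the amount
$$\zeta\big|(a_{hs}\phi(x_{hs})-\kappa_sa_hA_s\phi(x_h))_+\big|\ \ge\ \zeta\big(\beta_{hs}D_{hs}-O(M)(\kappa_sa_h-\beta_{hs})\big).$$
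By (3), $D_{h\bot}\ge\phi_0+\frac p2|x_{h\bot}|$. Summing over the nodes gives
$$\mathrm{cost}\ge K+\zeta\big(\phi_0p-O(M)K+pW/2\big)\ge\zeta\phi_0p+K/2+\zeta pW/2 .$$

Suppose that $\mathrm{cost}\le\zeta(\phi_0p+\eta^3)$. Then $K\le2\zeta\eta^3$ and $W\le2\eta^3/p$.

Start a particle at node $h$ with probability $a_h$, and draw independent signals with law $\kappa$. At node $h'$ with signal $s$, the particle moves to $h's$ with probability $\beta_{h's}/(\kappa_sa_{h'})$ and otherwise dies. By induction, after any given number of steps it is at $h'$ with probability at most $a_{h'}$. So in any given step it moves from $h'$ to $h's$ with probability at most $\beta_{h's}$, and it dies with probability at most $K$.

Let $\mathcal E$ be the event that the first signal is $\bot$ and the next $T$ signals $s_1,\dots,s_T$ are coins. This event has probability at least $p/2$. Conditioned on it, the coins are fair and independent of the starting node $h$.

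On $\mathcal E$, let $x_t$ be the ledger at node $h\bot s_1\cdots s_t$. The expectation of the left side of (5), restricted to $\mathcal E$ and to survival for $T+1$ steps, is at most $(T+1)W$. By Markov's inequality,
$$\Pr[\mathcal E\text{ holds and (5) fails}]\le(T+1)(K+W/\eta^2)=O(M^2\eta)\le p/8 .$$
So for some fixed $h$, condition (5) holds with probability at least $3/4$ over the coins. Lemma B.3 then contradicts Lemma B.1.

Therefore $\mathrm{cost}>\zeta(\phi_0p+\eta^3)$, while $\mathrm{len}\le1+O(M\zeta)$. Hence
$$\mathrm{OPT}_1\ge\zeta\big(\phi_0p+\eta^3/2\big).$$
The bounds in the two cases differ by $\zeta\eta^3/4$, which is inverse polynomial. This completes the proof of hardness for both budgets. ∎

## C Proofs of Membership in Theorem 3.5 and of Corollary 3.6

The vertices of $\mathcal P$ have polynomial bit length. By Carathéodory's theorem, every point of $\mathcal P$ is therefore within $2^{-b}$ of a point of $\mathcal P$ with bit length $\mathrm{poly}(n,b)$. The same holds for the convex hull of $\mathcal P\cup\{0\}$.

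### C.1 Membership in PSPACE

Let $N=4/\epsilon$.

**Reduction to finite $L$.** Choose $\Gamma=2^{\mathrm{poly}(n)}$ so that, for every vertex $Q$ of $\mathcal P$, each nonzero entry of $Q_\circ$ is at least $1/\Gamma$. Given $P$ in the cone and $\mu\ge0$, write $P$ as a nonnegative combination of vertices. For each $\omega$ in turn, lower the coefficients of the vertices with $Q_\circ(\omega)>0$ until the mass on $\omega$ is at most $\mu(\omega)$. This removes total mass at most $\Gamma|(P_\circ-\mu)_+|$.

Let $L'=2N^3\Gamma^N$, and take an optimal cascade for $V_{L',N}$ with length $1$. Its cost is at most $1$, so it adds total mass at most $1/L'$ at its non-root nodes. Trim these nodes from the top down, as just described, until no mass is added anywhere.

The mass $r_t$ removed at level $t$ satisfies $r_0=0$ and $r_t\le\Gamma(1/L'+r_{t-1})$. The total removed is thus at most $N^2\Gamma^N/L'=1/(2N)$. It follows that
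$$V_{L',N}\le V_{\infty,N}\le\frac{V_{L',N}}{1-1/(2N)}\le V_{L',N}+\frac1N .$$
By Theorem 3.2, $|V_{L',N}-\mathrm{OPT}_\infty|\le1/N$. For the ex-post budget we take $L'=1$, and the same bound holds for $\mathrm{OPT}_1$.

**Search.** Put $c=a+\epsilon/2$. If $\mathrm{OPT}_L\ge a+\epsilon$, then $V_{L',N}\ge c$. So every cascade of depth $N$ has $\mathrm{cost}-c\cdot\mathrm{len}\ge0$, with costs measured by $L'$.

If $\mathrm{OPT}_L\le a$, some cascade of length $1$ has $\mathrm{cost}-c\cdot\mathrm{len}\le-1/N$. Both $L'$ and the number of nodes are at most $2^{\mathrm{poly}(n,N)}$. We can therefore round every node to a point of the cone with polynomial bit length while keeping this quantity at most $-1/(2N)$.

It remains to minimize $\mathrm{cost}-c\cdot\mathrm{len}$ over cascades whose nodes have that bit length. The optimum on a subtree depends only on its depth and on the posterior passed down by its parent. A depth-first recursion enumerates the candidates at each node and stores only one root-to-leaf path. Polynomially many bits of precision keep the total error below $1/(4N)$. This decides the gap problem in polynomial space. ∎

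### C.2 Proof of Corollary 3.6

Given an instance of the gap problem with a known four-signal experiment, existentially guess a circuit menu of the size assumed for accuracy $\epsilon/4$. Add the all-ones loss vector to the menu. This leaves the risk of an $L$-bounded rule unchanged, and it ensures that $u(\mu)\le|\mu|$ in any case. Check two conditions.

1. All losses in the menu lie between $0$ and $L$.
2. For every $P\in\mathcal P$ of a suitable polynomial bit length and every menu item $\ell$, there are menu items $(\ell_s)_{s\in\mathcal S}$ with $\ell\cdot P_\circ-\sum_s\ell_s\cdot P_s\ge a+\epsilon/2$.

This is a $\Sigma_3^p$ computation. If $\mathrm{OPT}_L\ge a+\epsilon$, the assumed menu passes both checks.

Conversely, a menu that passes defines an $L$-bounded rule. Its losses have polynomial bit length, so its gain is $2^{\mathrm{poly}(n,1/\epsilon)}$-Lipschitz in $P$. For a large enough polynomial bit length in the second check, the gain is therefore at least $a+\epsilon/4$ on all of $\mathcal P$. Hence $\mathrm{OPT}_L>a$.

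The PSPACE-hard instances of Theorem 3.5 are thus decided in $\Sigma_3^p$. Since PSPACE is closed under complement, $\mathrm{PSPACE}=\Sigma_3^p$. ∎
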